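# Sparse Bayesian Learning in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Type-II sparse Bayesian learning (SBL) estimates $N$ signal powers from $M$-dimensional snapshots by minimizing a nonconvex negative log-likelihood. One iteration of the expectation-maximization, coordinate-wise or successive convex approximation (SCA) solvers costs order $NM^2$ operations. We show that, for $N\gg M$, an approximate KKT point can be computed for asymptotically less than the cost of one such iteration. For every dictionary and every sample covariance matrix, a randomized algorithm, CL-Lazy, meets the KKT conditions to accuracy $\epsilon$ in $\tilde O((NM+M^3)\epsilon^{-7})$ operations in total. The bound is polylogarithmic in the signal-to-noise ratio and assumes nothing about sparsity, coherence or conditioning. For fixed accuracy and $N\ge M^2$, it is optimal up to logarithmic factors. In contrast, the parallel SCA algorithms started at zero can need $M-1$ iterations, hence order $NM^3$ operations, whatever their step sizes.

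**Index Terms**—Computational complexity, covariance learning, randomized algorithms, sparse Bayesian learning, successive convex approximation, Type-II likelihood.

## I. Introduction

Consider snapshots $y_i=Ax_i+w_i\in\mathbb C^M$, $i=1,\dots,Q$. The known dictionary $A=(a_1\cdots a_N)$ has $N\ge M\ge2$ nonzero atoms, and the noise $w_i$ is white Gaussian with known variance $\sigma^2>0$. SBL [2], [3] gives the entries of $x_i$ independent $\mathcal{CN}(0,\gamma_n)$ priors and fits the powers $\gamma_n$ by maximum likelihood. With
$$\Sigma=\Sigma(\gamma)=\sigma^2I+\sum_n\gamma_na_na_n^{\mathsf H},\qquad S=\frac1Q\sum_iy_iy_i^{\mathsf H},$$
this is the covariance learning (CL) problem
$$\min_{\gamma\ge0}\ \ell(\gamma)=f(\gamma)+g(\gamma),\qquad f=\log\det\Sigma,\quad g=\operatorname{tr}(\Sigma^{-1}S).\tag{1}$$
Here $f$ is concave and nondecreasing, while $g$ is convex and nonincreasing. Their derivatives are
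$$d_n=\nabla_nf=a_n^{\mathsf H}\Sigma^{-1}a_n,\qquad e_n=-\nabla_ng=a_n^{\mathsf H}\Sigma^{-1}S\Sigma^{-1}a_n .$$

The standard solvers recompute these $2N$ numbers in every iteration, at a cost of order $NM^2$. Yet the dictionary has only $NM$ entries, and in massive random access $N$ may exceed $M^2$ [4]. We ask how much arithmetic is needed in total to reach an approximately stationary point of (1).

### A. Relevant Prior Work

Our starting point is the work of Ollila, Esfandiari, Palomar and Wang [1]. They analyze three parallel SCA algorithms, CL-SCA, CL-FP and CL-Hyb. They place these in one family with expectation-maximization [3] and the majorization-minimization method CLMM [5]. An iteration of any member costs $O(NM^2)$, as does a cycle of coordinate-wise optimization (CWO) [4]. The $O(T^{-1/2})$ stationarity rate of [1] involves a curvature constant whose stated lower bound is exponentially small in the initial objective value.

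Cheaper iterations are known. Sequential and greedy methods [6], [7] change one power at a time and then spend order $NM$ operations updating the gradient. Active-set methods [8] restrict the expensive work to selected atoms. Message passing [9] and covariance-free SBL [10] replace matrix inversion by products with $A$ and $A^{\mathsf H}$. We know of no earlier bound of $o(NM^2)$ on the total work for general instances of (1).

Nearly linear running times are known for convex problems. Van den Brand, Lee, Sidford and Song [11] solve dense linear programs with $N$ variables and $M$ constraints in $\tilde O(NM+M^3)$ time, and [12] develops related methods for empirical risk minimization. These algorithms rely on the stability of a central path, which is not available for (1).

We borrow several tools:

- From [11] we take the detection of changed coordinates by heavy-hitter sketches on dyadic time intervals, and the use of exact filtering to hide a sketch's randomness.
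- Gaussian estimates of quadratic forms follow [13].
- Our sampling rule is a variant of online row sampling [14], which was studied for adaptive inputs in [15]. Its weights are suggested by Tyler's normalization [16].
- The rank-one updates are those of [6], and our shrink move is a one-sided form of the convex-bounding update of [17].

### B. Contributions

1) We give an algorithm that finds an approximate KKT point of any instance of (1) in $\tilde O(NM+M^3)$ operations at fixed accuracy (Theorem 1). It does not use fast matrix multiplication.

2) We introduce two devices that replace central-path stability. A *merge move* forces the squared displacement of the iterates to grow only linearly along the descent path (Lemma 4). A sparse *variance floor* ensures that a small displacement affects few atoms (Lemma 5).

3) We prove that every algorithm needs $\Omega(NM)$ operations, and that the SCA algorithms of [1] can need $M-1$ iterations (Theorem 2).

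4) For data drawn from the model with enough snapshots, we show that the output is globally near-optimal for every dictionary (Corollary 1).

### C. Organization and Notation

Section II states the main result. Section III describes the algorithm and Section IV analyzes it. Section V gives the lower bounds, Section VI treats data from the model, and Section VII concludes. All proofs are in the Appendix.

Vector inequalities and the maximum $\vee$ are coordinate-wise, and $\preceq$ is the semidefinite order. Arithmetic is exact. Square roots, logarithms, comparisons and scalar random draws each count as one operation. The input is $(A,S,\sigma^2)$. The notation $\tilde O$ hides a fixed power of the logarithm $L$ defined in (2).

## II. Approximate First Order Characterization of the Problem

Write $r_n=e_n/d_n$ and $h_n=\gamma_nd_n$. Both are invariant under rescaling of the atoms, and $\sum_nh_n\le M$. The KKT conditions of (1) say that $r_n\le1$ for all $n$, with equality when $h_n>0$.

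**Definition 1.** A vector $\gamma\ge0$ is an *$(\epsilon,\zeta)$-KKT point* if

- (a) $e_n\le(1+\epsilon)\,(d_n+\zeta\|a_n\|^2/\sigma^2)$ for every $n$;
- (b) $r_n\ge1-\epsilon$ for every $n$ with $h_n>\epsilon$;
- (c) $\sum_nh_n[1-r_n]_+\le\epsilon M$.

The CL-FP residual $q$ of [1] satisfies $d_nq_n=\max\{-h_n,r_n-1\}$. For $\zeta=0$, conditions (a) and (b) therefore say exactly that $\max_nd_n|q_n|\le\epsilon$. Condition (c) also limits the total violation contributed by small powers. The absolute tolerance $\zeta$ will enter the running time only through a logarithm.

Let $C_0$ be a sufficiently large absolute constant, and put
$$s=1+\frac{\operatorname{tr}S}{\sigma^2},\qquad L=\Big\lceil C_0\log\frac{Ns}{\epsilon\zeta\delta}\Big\rceil .\tag{2}$$

**Theorem 1.** *Let $A$, $S\succeq0$ and $\sigma^2>0$ be arbitrary, and let $\epsilon,\zeta,\delta\in(0,\frac12]$. With probability at least $1-\delta$, Algorithm 1 stops after*
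$$(NM+M^3)\,\epsilon^{-7}L^{O(1)}$$
*operations and returns an $(\epsilon,\zeta)$-KKT point with $O(ML^3\epsilon^{-3})$ nonzero entries.*

*Proof:* See Appendix G.

Rescaling changes $\ell$ by a constant and preserves Definition 1. Unless stated otherwise, we therefore assume $\sigma^2=1$ and $\|a_n\|=1$, so that $d_n\le1$. We also compute a factorization $S=CC^{\mathsf H}$ in $O(M^3)$ operations.

In these units, and for $\zeta\le\epsilon$, the output meets the termination rule of [1]:
$$\|\gamma-[\gamma-\nabla\ell(\gamma)]_+\|_\infty\le3\sqrt\epsilon .$$
Indeed, (a) gives $e_n-d_n\le3\epsilon$, and (b) gives $\min\{\gamma_n,d_n-e_n\}\le\sqrt\epsilon$.

## III. CL-Lazy Algorithm

The algorithm maintains $\Sigma^{-1}$ exactly. It also maintains exact values of $d_n,e_n$ on a growing *working set* $\mathcal W\supseteq\operatorname{supp}\gamma$. The other atoms are *passive*. They carry estimates that are refreshed only when they may have become inaccurate. The parameters are
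$$\alpha=\frac\epsilon8,\quad\theta=\frac\alpha L,\quad\kappa=\frac{\epsilon^2M}{300NL^2},\quad\tau=\Big(\frac{\epsilon}{200L}\Big)^2,\quad\Lambda=\frac{2Ms}\zeta,\quad\Lambda_0=3Ns\Lambda .$$

### A. Descent moves

- **Up.** If $e_n\ge(1+\epsilon/4)(d_n+\zeta)$, increase $\gamma_n$ by $\alpha/d_n$.
- **Down.** If $h_n>\epsilon$ and $r_n<1-\epsilon$, decrease $\gamma_n$ by $\alpha/d_n$.
- **Merge with $\bar\gamma$.** Let $\gamma^\vee=\gamma\vee\bar\gamma$ differ from $\gamma$ in $k$ coordinates. Replace $\gamma$ by $\gamma^\vee$ if $k\ge1$ and
$$g(\gamma)-g(\gamma^\vee)\ge2\,[f(\gamma^\vee)-f(\gamma)]+\alpha^2k.\tag{3}$$
- **Shrink.** If (c) fails, replace every $\gamma_n$ by $\gamma_n\min\{1,\sqrt{r_n}\}$.

Let $\Delta$ denote the change caused by a move.

**Lemma 1.** *An up or down move has $\Delta\ell\le-\alpha^2/2$ and $|\Delta f|\le2\alpha$. After an up move, $\gamma_n\le\Lambda$. An accepted merge has $\Delta\ell\le-|\Delta f|-\alpha^2k$. A shrink has $\Delta\ell\le-\epsilon^2M/4$.*

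*Proof:* See Appendix A.

### B. Sketches and the initial point

A *$\beta$-sketch* of a matrix $GG^{\mathsf H}$ is $V=G\Xi$, where $\Xi$ is freshly drawn with $q=O(L/\beta^2)$ columns and independent $\mathcal{CN}(0,1/q)$ entries. For a fixed vector $a$, the estimate $\|V^{\mathsf H}a\|^2$ is $a^{\mathsf H}GG^{\mathsf H}a$ times an average of $q$ independent unit exponentials. By the Chernoff bound,
$$\big|a^{\mathsf H}GG^{\mathsf H}a-\|V^{\mathsf H}a\|^2\big|\le\beta\,\|V^{\mathsf H}a\|^2\tag{4}$$
except with probability $e^{-L}$. We call the sketch *accurate* if (4) holds for all $N$ atoms. To estimate $d_n$ we use $G=\Sigma^{-1}[\,I,\ A\operatorname{diag}(\gamma)^{1/2}]$ with its zero columns omitted. To estimate $e_n$ we use $G=\Sigma^{-1}C$.

The initial point $\gamma^{\rm init}$ is built in one pass, starting from $\gamma=0$. For $n=1,\dots,N$, estimate $d_n$ with a $\frac13$-sketch. If the estimate exceeds $2/\Lambda_0$, set $\gamma_n=\Lambda_0$ and draw a new sketch.

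### C. Lazy estimates

A run consists of *phases*, and each phase consists of *rounds* $t=0,1,\dots$. Round $t$ records an iterate $\gamma^t$.

Each passive atom stores a weight $\omega_n\ge0$ and estimates $\hat e_n$ and $\hat D_n=\hat d_n+\zeta$. To *refresh* the atom is to recompute $\hat d_n,\hat e_n$ from $(\epsilon/100)$-sketches at $\gamma^t$. One pair of sketches serves the whole round. An atom's weight is set to zero once it has joined $\mathcal W$.

For $t\ge1$, let
$$\mathcal T_t=\{t\}\cup\{t-2^j: j\ge0,\ 2^j\text{ divides }t\},\qquad t^-=\min\mathcal T_t .$$
In round $t$, put $\gamma^\vee=\bigvee_{t^-\le u\le t}\gamma^u$ and define
$$P_u=\Sigma(\gamma^u)^{-1}-\Sigma(\gamma^\vee)^{-1}\succeq0,\qquad R_t=\sum_{u\in\mathcal T_t}(P_u+P_uSP_u).\tag{5}$$
With a $\frac13$-sketch $V_t$ of $R_t$, the atoms to be refreshed are
$$\mathcal H_t=\{n:\ \omega_n\|V_t^{\mathsf H}a_n\|^2\ge\tau\}.$$
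The set $\mathcal H_0$ consists of all passive atoms. Lemma 6 shows how to find $\mathcal H_t$ without visiting every atom.

### D. The variance floor

Nearly all atoms could respond to the same small change of $\Sigma$, which would make $\mathcal H_t$ large in every round. To prevent this, each phase builds a sparse lower bound $\phi\le\gamma$. We write $F=\Sigma(\phi)$ and maintain $F^{-1}$ exactly.

Whenever the weight of a passive atom is raised, the atom is *offered* to the floor. Let $\lambda=a_n^{\mathsf H}F^{-1}a_n$, and let $\hat\lambda$ be $\frac43$ times its estimate from a $\frac13$-sketch of $F^{-1}$. This sketch is redrawn whenever $F$ changes. If it is accurate, then $\lambda\le\hat\lambda\le2\lambda$. The offer is accepted with probability
$$p=\min\{1,\ 8\kappa\omega_n\hat\lambda/\theta\}.\tag{6}$$

On acceptance we set $\gamma_n=\phi_n=\theta/\hat\lambda$ and add $n$ to $\mathcal W$. This move is an *injection*, and its *price* is $\phi_n/\omega_n$, evaluated at the offered weight. If an injection would take the total price of the run above $M$, the run is abandoned and restarted with fresh randomness.

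---

**Algorithm 1: CL-Lazy**

Set $\gamma=\gamma^{\rm init}$ and $\mathcal W=\operatorname{supp}\gamma$. Repeat the following phase.

1. Set $\phi=0$ and $\omega=0$.
2. For $t=0,1,2,\dots$:
   - (i) Apply up and down moves in $\mathcal W$ until none is available. If $t\ge1$, try to merge with $\bigvee_{t^-\le u<t}\gamma^u$, and repeat (i) if the merge is accepted. Finally record $\gamma^t=\gamma$ and $F^t=F$.
   - (ii) Refresh the atoms in $\mathcal H_t$.
   - (iii) If no passive atom has $\hat e_n>(1+\epsilon/2)\hat D_n$, go to step 3. Otherwise add the first such atom to $\mathcal W$ and apply an up move to it.
   - (iv) For each passive $n\in\mathcal H_t$ with $\omega_n\hat D_n<1$, in increasing order, set $\omega_n=2/\hat D_n$ and offer $n$ to the floor.
3. If (c) holds, return $\gamma$. Otherwise shrink.

---

## IV. Complexity Analysis of CL-Lazy

Lemmas 2–4 are deterministic. They hold for a run up to its first inaccurate sketch, if there is one.

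Define the *length* of a move other than a shrink as $|\Delta f|+|\Delta g|+\alpha^2k$, where $k$ is the number of coordinates it changes.

**Lemma 2.** *At all times within a phase, $F\preceq\Sigma\preceq e^LI$. A run has at most $9L/\epsilon^2$ phases, $O(ML/\epsilon^2)$ rounds, and at most $NL$ offers per phase. The total length of its moves is $O(ML^3/\epsilon)$. These moves make $O(ML^3/\epsilon^3)$ coordinate changes, and $|\mathcal W|=O(ML^3/\epsilon^3)$.*

*Proof:* See Appendix B.

**Lemma 3.** *In step 2(iii), a passive atom with $\hat e_n>(1+\epsilon/2)\hat D_n$ admits an up move. Every other passive atom satisfies (a).*

*Proof:* See Appendix C.

At fixed accuracy there are thus $\tilde O(M)$ rounds, and we can afford to inspect only $\tilde O(N/M)$ atoms in an average round. The cost of a search is governed by a squared displacement. After $k$ small moves, the triangle inequality bounds this only by order $k^2$. The merge move makes the bound linear. Let $\Theta_t$ be the total length of the moves between $\gamma^{t^-}$ and $\gamma^t$.

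**Lemma 4.** *For $t\ge1$, $\operatorname{tr}(F^{t^-}R_t)\le8L\Theta_t$.*

*Proof:* See Appendix D.

The floor converts this bound into a bound on the total response of the passive atoms.

**Lemma 5.** *In each phase, except with probability $2NLe^{-L}$, the inequality*
$$\kappa\sum_{n\notin\mathcal W}\omega_na_na_n^{\mathsf H}\preceq LF\tag{7}$$
*holds after every offer that precedes the first inaccurate sketch.*

*Proof:* See Appendix E.

The last ingredient is a standard heavy-hitter structure [11], [12]. We include its short proof.

**Lemma 6.** *Fix in advance a sequence of weight changes and of query matrices $V$ with $O(L)$ columns. There is a randomized data structure with setup cost $\tilde O(NM)$ and cost $\tilde O(M)$ per weight change that has the following property. For each query, with $x_n=\omega_n\|V^{\mathsf H}a_n\|^2$, it returns exactly $\{n:x_n\ge\tau\}$ in*
$$\tilde O(M)\Big(1+\sum_n\min\{1,x_n/\tau\}\Big)$$
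*operations, except with probability $O(NL)e^{-L}$.*

*Proof:* See Appendix F.

## V. Lower Bounds and Comparison to the SCA Algorithms

Call an iterative method *zero-respecting* if it starts at $\gamma=0$ and never makes a zero coordinate positive while $e_n=0$. With the zero start used in [1], this covers CL-SCA, CL-FP, CL-Hyb and CLMM under any step-size rule. It also covers greedy coordinate methods started at zero. Part (ii) below adapts Nesterov's chain construction [18].

**Theorem 2.** *Let $N\ge M\ge2$ and $\epsilon,\zeta\le\frac12$.*

*(i) Any randomized algorithm that returns an $(\epsilon,\zeta)$-KKT point with probability at least $\frac23$ on every input must read $\Omega(NM)$ entries of $A$ in the worst case.*

*(ii) There is an instance with $\sigma^2=1$, unit-norm atoms and $\operatorname{tr}S=4M^4$ on which every zero-respecting method violates (a) throughout its first $M-2$ iterations. On this instance, CWO started at zero with independent random orders violates (a) throughout its first $\lfloor(M-1)/4\rfloor$ cycles with probability at least $\frac12$.*

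*Proof:* See Appendix H.

Table I lists the resulting costs.

**Table I.** Operation counts at fixed accuracy, for the usual dense implementations.

| Method | Per iteration | Total work |
|---|---|---|
| CL-SCA, CL-FP, CL-Hyb, CLMM, CWO | $NM^2$ | $\Omega(NM^3)$ in the worst case |
| Greedy coordinate updates | $NM$ | $\Omega(NM^2)$ in the worst case |
| CL-Lazy | – | $\tilde O(NM+M^3)$ on every instance |

## VI. Application to Data from the Model

Theorem 1 concerns stationarity. When the model fits the data, Definition 1 also has a global consequence.

**Corollary 1.** *Let $\epsilon\le\frac14$ and $\zeta=\epsilon/s$. Suppose that*
$$\|\Sigma_\star^{-1/2}S\Sigma_\star^{-1/2}-I\|_2\le\sqrt\epsilon$$
*for some $\Sigma_\star=\Sigma(\gamma^\star)$ with $\gamma^\star\ge0$. With probability at least $1-\delta$, the output $\hat\gamma$ of Algorithm 1 satisfies*
$$\frac1M\Big(\ell(\hat\gamma)-\min_{\gamma\ge0}\ell(\gamma)\Big)=O(\epsilon L).$$

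*Proof:* See Appendix I.

For independent $\mathcal{CN}(0,\Sigma_\star)$ snapshots, the hypothesis holds with probability at least $1-2e^{-M}$ once $Q$ exceeds a constant multiple of $M/\epsilon$. This follows from [19, Th. 4.6.1], applied to the real and imaginary parts. No condition is placed on the dictionary or on the number of active sources.

## VII. Conclusions

For fixed accuracy and $N\ge M^2$, the arithmetic complexity of finding an approximate KKT point of the Type-II likelihood is $NM$, up to logarithmic factors. Thus, although the objective is nonconvex, the task costs little more than reading the dictionary.

The result is asymptotic. The constants and the factor $\epsilon^{-7}$ are large, and we claim no speedup at the problem sizes simulated in [1]. Definition 1 controls residuals and does not bound the distance to an exact KKT point. In particular, it allows positive powers with $h_n\le\epsilon$ where exact complementarity would require zeros. Whether these can be eliminated in nearly linear time remains open.

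## Appendix

### A. Proof of Lemma 1

Add $x/d_n$ to $\gamma_n$, where $x>-1$. The determinant lemma and the Sherman–Morrison formula give
$$\Delta f=\log(1+x),\qquad\Delta g=-\frac{r_nx}{1+x},\qquad e_n^{\rm new}=\frac{e_n}{(1+x)^2}.\tag{8}$$
For an up or down move, $x=\pm\alpha$ and $r_nx\ge(1+2x)x$. Hence $|\Delta f|\le2\alpha$ and
$$\Delta\ell\le x-\frac{(1+2x)x}{1+x}=-\frac{x^2}{1+x}\le-\frac{\alpha^2}2 .$$
At every point, $\sum_m\gamma_me_m\le g\le s$. After an up move, $e_n\ge\zeta/2$, so $\gamma_n\le2s/\zeta\le\Lambda$. The claim for merges follows from (3).

For the shrink, use the ridge regression identity
$$g(\gamma)=\min_X\Big\{\|C-AX\|_F^2+\sum_n\|X_{n,:}\|^2/\gamma_n\Big\},$$
with the convention $0/0=0$. Its minimizer has $\|X_{n,:}\|^2=\gamma_n^2e_n$. Evaluate the same $X$ at the new powers, and bound $f$ by its tangent. This gives
$$\Delta\ell\le\sum_{r_n<1}h_n\big[(\sqrt{r_n}-r_n)+(\sqrt{r_n}-1)\big]\le-\frac14\sum_nh_n[1-r_n]_+^2 .$$
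Since (c) fails and $\sum_nh_n\le M$, the Cauchy–Schwarz inequality gives $\Delta\ell\le-\epsilon^2M/4$. ∎

### B. Proof of Lemma 2

Lemmas 2 and 3 are proved together by induction along the run. The argument here uses only that the up moves already made were admissible. Appendix C uses the resulting bound on the number of rounds to justify the next one.

*Weights.* We have $\zeta\le\hat D_n\le2$, so positive weights lie in $[1,2/\zeta]$. Every further offer of an atom at least doubles its weight. Each atom is therefore offered at most $L$ times per phase.

*Range of the iterates.* The limit on the price gives $\phi_n\le M\omega_n\le\Lambda$. Together with Lemma 1, this shows that every move preserves $\gamma_n\le\max\{\gamma_n^{\rm init},\Lambda\}$. Hence
$$\Sigma\preceq(1+N\Lambda_0)I\preceq e^LI,\qquad0\le f\le ML .$$

*The floor is respected.* Within a phase $F$ only increases, so $\phi_na_n^{\mathsf H}F^{-1}a_n\le\theta$ at all times. If $\gamma\ge\phi$, then $\Sigma\succeq F$ and thus $\phi_nd_n\le\theta\le\alpha$. A down move leaves $\gamma_n>7\alpha/d_n\ge\phi_n$, where $d_n$ is evaluated before the move. The other moves within a phase increase $\gamma$. Thus $\gamma\ge\phi$ persists until the shrink that ends the phase.

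*Initial point.* An atom selected in the initial pass has $\Lambda_0d_n\ge1$, so it at least doubles $\det\Sigma$. Hence at most $2ML$ atoms are selected.

At $\gamma^{\rm init}$, every atom has $d_n\le3/\Lambda_0$. For a selected atom this follows from $h_n\le1$, and for the others from (4) and monotonicity of $d_n$. Therefore $e_n\le d_ng\le3s/\Lambda_0$. By convexity, every later iterate satisfies
$$g(\gamma)\ge g(\gamma^{\rm init})-N\Lambda\cdot3s/\Lambda_0=g(\gamma^{\rm init})-1 .$$
Consequently $\ell(\gamma^{\rm init})-\ell(\gamma)\le ML+1$.

*Injections.* An atom injected in round $t$ was refreshed at $\gamma^t$, and $\gamma$ has only increased since then. So $d_n\le3/\omega_n$ and
$$\Delta\ell\le\Delta f\le\phi_nd_n\le3\phi_n/\omega_n .$$
All injections together raise $f$, and hence $\ell$, by at most $3M$. The decreases of $\ell$ therefore sum to at most $ML+1+3M\le2ML$, and $\sum|\Delta\ell|\le3ML$.

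*Counting.* By Lemma 1 there are at most $4ML/\alpha^2$ up and down moves and at most $8L/\epsilon^2$ shrinks. Merges make at most $2ML/\alpha^2$ coordinate changes. Every round except the last of its phase contains an up move. This proves the bounds on phases and rounds.

An injection multiplies $\det F$ by at least $1+\theta/2$, and $\log\det F\le ML$. A phase thus has at most $4ML/\theta$ injections, and a run has $O(ML^3/\epsilon^3)$. This bounds the number of coordinate changes and $|\mathcal W|$.

Finally, over all moves other than shrinks, $\sum|\Delta f|\le8ML/\alpha+2ML+3M$. Since $|\Delta g|\le|\Delta f|+|\Delta\ell|$, the total length is $O(ML^3/\epsilon)$. ∎

### C. Proof of Lemma 3

Put $\beta=\epsilon/100$. Let the passive atom $n$ be last refreshed in round $t_0\le t$. If $t_0<t$, step 2(iv) of round $t_0$ ensured that $\omega_n\hat D_n\ge1$, and neither number has changed since.

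In each round $u\in(t_0,t]$ we had $n\notin\mathcal H_u$, so $a_n^{\mathsf H}R_ua_n\le2\tau\hat D_n$. For $v\in\mathcal T_u\setminus\{u\}$, the matrices (5) of round $u$ satisfy
$$\Sigma(\gamma^u)^{-1}-\Sigma(\gamma^v)^{-1}=P_u-P_v .$$
Since $\sqrt{e_n}=\|C^{\mathsf H}\Sigma^{-1}a_n\|$, it follows that
$$|d_n(\gamma^u)-d_n(\gamma^v)|\le2\tau\hat D_n,$$
$$\big|\sqrt{e_n(\gamma^u)}-\sqrt{e_n(\gamma^v)}\big|\le\|C^{\mathsf H}P_ua_n\|+\|C^{\mathsf H}P_va_n\|\le2\sqrt{\tau\hat D_n}.$$

The interval $[t_0,t]$ splits into at most $2\log_2(t+1)+2$ dyadic intervals $[u-2^j,u]$ with $2^j\mid u$. By the bound on the number of rounds and the choice of $C_0$, this number is at most $L$. Summing over these intervals and adding the error (4) at $t_0$, we obtain, at $\gamma^t$,
$$|d_n+\zeta-\hat D_n|\le2\beta\hat D_n,\qquad|\sqrt{e_n}-\sqrt{\hat e_n}|\le\beta\big(\sqrt{\hat e_n}+\sqrt{\hat D_n}\big).$$
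If $\hat e_n>(1+\epsilon/2)\hat D_n$, then
$$\frac{e_n}{d_n+\zeta}\ge\Big(1+\frac\epsilon2\Big)\frac{(1-2\beta)^2}{1+2\beta}\ge1+\frac\epsilon4 .$$
Otherwise the same ratio is at most $(1+\epsilon/2)(1+2\beta)^2/(1-2\beta)\le1+\epsilon$. ∎

### D. Proof of Lemma 4

Each $d_n$ is nonincreasing in $\gamma$. Integrating along a segment gives
$$f(m+b)-f(m)\le f(\gamma+b)-f(\gamma)\qquad\text{for }m\ge\gamma,\ b\ge0.\tag{9}$$

Follow the moves from $\gamma^{t^-}$ to $\gamma^t$, and let $m$ be the coordinate-wise maximum of the points visited so far. A down move leaves $m$ unchanged. Every other move has the form $\gamma\to\gamma+b$ with $b\ge0$. It replaces $m$ by a vector at most $m+b$, so by (9) it raises $f(m)$ by at most $\Delta f$. Hence $f(\gamma^\vee)\le f(\gamma^{t^-})+\Theta_t$, and
$$f(\gamma^\vee)-f(\gamma^u)\le2\Theta_t\qquad(t^-\le u\le t).\tag{10}$$

The last merge test of round $t$ compared $\gamma^t$ with $\gamma^\vee$ and was rejected. Each of the $k$ coordinates in which they differ has changed since $\gamma^{t^-}$, so $\alpha^2k\le\Theta_t$. By (3) and (10), $g(\gamma^t)-g(\gamma^\vee)\le5\Theta_t$. This also holds when $k=0$. Therefore
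$$g(\gamma^u)-g(\gamma^\vee)\le6\Theta_t\qquad(t^-\le u\le t).\tag{11}$$

Write $\Sigma_u=\Sigma(\gamma^u)$ and $Z=\Sigma_u^{1/2}P_u\Sigma_u^{1/2}$, so that $0\preceq Z\prec I$. Then
$$\operatorname{tr}(\Sigma_uP_u)=\operatorname{tr}Z\le-\log\det(I-Z)=f(\gamma^\vee)-f(\gamma^u).$$
Also, $Z^2\preceq Z$ gives $P_u\Sigma_uP_u\preceq P_u$, and so
$$\operatorname{tr}(\Sigma_uP_uSP_u)\le\operatorname{tr}(P_uS)=g(\gamma^u)-g(\gamma^\vee).$$
Since $F^{t^-}\preceq F^u\preceq\Sigma_u$, (10) and (11) show that each term of (5) contributes at most $8\Theta_t$ to $\operatorname{tr}(F^{t^-}R_t)$. There are at most $L$ terms. ∎

### E. Proof of Lemma 5

Let $B$ be the sum of $\kappa\omega_na_na_n^{\mathsf H}$ over the declined offers of the phase, each with its offered weight. The left side of (7) is at most $B$. Put
$$X=F^{-1/2}BF^{-1/2},\qquad\Phi=\operatorname{tr}e^X .$$
Stop the process when $\|X\|_2>L$, when a sketch is inaccurate, or when the phase ends. We use the Golden–Thompson inequality $\operatorname{tr}e^{X+E}\le\operatorname{tr}(e^Xe^E)$ for Hermitian $X,E$ [20, Sec. IX.3].

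Condition on the past before an offer, and set
$$u=F^{-1/2}a_n/\sqrt\lambda,\qquad x=\kappa\omega_n\lambda,\qquad y=\theta\lambda/\hat\lambda\le\theta .$$
Then $\|u\|=1$ and $p=\min\{1,8x/y\}$.

If the offer is declined, then $x<1/8$ and $X$ becomes $X+xuu^{\mathsf H}$. Hence
$$\Delta\Phi\le(e^x-1)\,u^{\mathsf H}e^Xu\le2x\,u^{\mathsf H}e^Xu .$$

If it is accepted, $F$ becomes $F^{1/2}(I+yuu^{\mathsf H})F^{1/2}$. The new $X$ has the same eigenvalues as $X-y'vv^{\mathsf H}$, where $y'=y/(1+y)$ and $v=X^{1/2}u$. Since $y'\|v\|^2\le\theta L\le1$,
$$e^{-y'vv^{\mathsf H}}\preceq I-\tfrac{y'}2vv^{\mathsf H}\preceq I-\tfrac y4vv^{\mathsf H}.$$
Hence $\Delta\Phi\le-\frac y4u^{\mathsf H}Xe^Xu\le0$.

If $p=1$, the potential therefore does not increase. If $p<1$, the inequality $(1-z)e^z\le1$ gives
$$\mathbb E\,\Delta\Phi\le2x\,u^{\mathsf H}(I-X)e^Xu\le2x\le1 .$$
Initially $\Phi=M$, and there are at most $NL$ offers. The stopped potential thus has mean at most $2NL$. Since $\|X\|_2>L$ implies $\Phi>e^L$, Markov's inequality completes the proof. ∎

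### F. Proof of Lemma 6

Draw an $N\times q$ matrix $\Xi$ as for a $\frac13$-sketch. Arrange the atoms as the leaves of a balanced binary tree. A node with leaf set $J$ stores
$$K_J=\sum_{n\in J}\sqrt{\omega_n}\,a_n\Xi_{n,:}\in\mathbb C^{M\times q}.$$
A weight change affects $O(\log N)$ nodes, which gives the stated setup and update costs.

Apply (4) to each row of the matrix $V^{\mathsf H}(\sqrt{\omega_n}a_n)_{n\in J}$. Except with probability $O(NL)e^{-L}$, at every node the value $\|V^{\mathsf H}K_J\|_F^2$ lies between $\frac34$ and $\frac32$ times $\sum_{n\in J}x_n$.

Descend from the root, expanding the nodes whose value is at least $\tau/2$. Test the leaves reached by computing $x_n$ exactly. This finds every $n$ with $x_n\ge\tau$.

An expanded node has $\sum_{n\in J}x_n\ge\tau/3$. Nodes of equal depth are disjoint, so at most $3\sum_n\min\{1,x_n/\tau\}$ of them are expanded. Each visit costs $\tilde O(M)$. ∎

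### G. Proof of Theorem 1

*Probability.* First consider an ideal run, in which each $\mathcal H_t$ is computed directly from its definition. By Lemma 2, it draws $(NL/\epsilon)^{O(1)}$ sketches up to the first inaccurate one.

The ideal run does not use the matrix $\Xi$ of Appendix F. Conditionally on that run, Lemma 6 therefore applies to its weight changes and queries. If all these queries are answered correctly, the actual run coincides with the ideal one.

By a union bound, the probability that a sketch is inaccurate, that (7) fails, or that a search fails is at most $(NL/\epsilon)^{O(1)}e^{-L}$. This is at most $\delta/(2L)$ for large $C_0$.

By (6), the conditional expected price of an offer is at most $8\kappa$. There are at most $9NL^2/\epsilon^2$ offers before the first inaccurate sketch. Their expected total price, including that of an offer causing abandonment, is thus less than $M/4$. By Markov's inequality, a run is abandoned with all its sketches accurate with probability at most $1/4$.

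Except with probability $\delta/2+4^{-L}\le\delta$, one of the first $L$ runs therefore finishes and none of the above failures occurs. Assume this from now on.

*Correctness.* In the last round, no up or down move is available in $\mathcal W$, so (a) and (b) hold there. Passive atoms have $h_n=0$ and satisfy (a) by Lemma 3. Condition (c) involves only $\mathcal W$ and is checked exactly. Lemma 2 bounds the support.

*Work on passive atoms.* In round $t\ge1$, let $x_n=\omega_n\|V_t^{\mathsf H}a_n\|^2\le2\omega_na_n^{\mathsf H}R_ta_n$. Let $o_t$ be the number of offers made between $\gamma^{t^-}$ and $\gamma^t$.

All but $o_t$ passive atoms still have the weight they had when $\gamma^{t^-}$ was recorded. Applying (7) at that time, and then Lemma 4, gives
$$|\mathcal H_t|\le\sum_n\min\{1,x_n/\tau\}\le o_t+\frac{2L}{\tau\kappa}\operatorname{tr}(F^{t^-}R_t)\le o_t+\frac{16L^2}{\tau\kappa}\Theta_t.\tag{12}$$

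Intervals $[t^-,t]$ of equal length do not overlap, so each move or offer belongs to at most $L$ of them. By Lemma 2, the sum of (12) over a run is
$$\tilde O\Big(\frac N{\epsilon^2}\Big)+\tilde O\Big(\frac N{M\epsilon^4}\cdot\frac M\epsilon\Big)=\tilde O\Big(\frac N{\epsilon^5}\Big).$$
The rounds $t=0$ add $\tilde O(N/\epsilon^2)$ refreshes.

A refresh costs $\tilde O(M/\epsilon^2)$, including the update of an ordered list of candidates for step 2(iii). A weight change or the decision on an offer costs $\tilde O(M)$. With Lemma 6, the total work on passive atoms is $\tilde O(NM/\epsilon^7)$.

*Remaining work.* A change of $\gamma_m$ alters $\Sigma^{-1}$ by a multiple of $bb^{\mathsf H}$, where $b=\Sigma^{-1}a_m$. For $n\in\mathcal W$, the new $d_n,e_n$ follow from $a_n^{\mathsf H}b$, $a_n^{\mathsf H}\Sigma^{-1}Sb$ and $b^{\mathsf H}Sb$. The changes of $f$ and $g$ follow from (8). One coordinate change therefore costs
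$$O(M^2+M|\mathcal W|)=\tilde O(M^2/\epsilon^3).$$
The same bound covers updating $F^{-1}$ and its sketch after an injection.

Let $k_t$ be the number of coordinate changes between $\gamma^{t^-}$ and $\gamma^t$. The one rejected merge of round $t$ takes at most $k_t$ trial updates. Starting from the stored inverse $\Sigma(\gamma^u)^{-1}$, at most $k_t$ increasing rank-one updates give $P_u=B_uB_u^{\mathsf H}$, where $B_u$ has at most $|\mathcal W|$ columns. Since $\sum_tk_t=\tilde O(M/\epsilon^3)$, all actual and trial updates cost $\tilde O(M^3/\epsilon^6)$. This also covers forming the coordinate-wise maxima.

The blocks $[B_u,\ B_uB_u^{\mathsf H}C]$, kept as products, form a factor of $R_t$. Each sketch column then costs $\tilde O(M^2/\epsilon^3)$. There are $\tilde O(\epsilon^{-2})$ columns in each of $\tilde O(M/\epsilon^2)$ rounds, for a total of $\tilde O(M^3/\epsilon^7)$.

Recomputing the exact quantities after all shrinks costs $\tilde O(M^3/\epsilon^5)$, and the initial pass costs $\tilde O(NM+M^3)$. Summing over at most $L$ runs proves the theorem. ∎

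### H. Proof of Theorem 2

Let $v_1,\dots,v_M$ be the standard basis, and let $\sigma^2=1$.

(i) Here the atoms are not normalized. Take $S=45(I-v_1v_1^{\mathsf H})$. All atoms equal $v_1$, except that $a_m=v_1+cv_j$. Choose $m\in\{1,\dots,N\}$, $j\in\{2,\dots,M\}$ and $c\in\{1,10\}$ independently and uniformly.

For any $\gamma$, the covariance matrix without atom $m$ is $\operatorname{diag}(b,1,\dots,1)$ with $b\ge1$. Put $d=1/b+c^2\in[c^2,2c^2]$ and $z=1+\gamma_md$. Then
$$d_m=d/z,\qquad e_m=45c^2/z^2,\qquad h_m=1-1/z .$$
Condition (a) gives $e_m\le4.5c^2$, so $z>3$. Then $h_m>\epsilon$, and (b) gives $z\le90$. Hence $1/c^2<\gamma_m\le89/c^2$. These ranges are disjoint for the two values of $c$.

An algorithm that reads at most $N(M-1)/4$ entries finds the exceptional entry with probability at most $\frac14$. If it does not, its output is independent of $c$. Its success probability is thus at most $\frac14+\frac34\cdot\frac12<\frac23$.

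(ii) Let $a_n=(v_n-v_{n+1})/\sqrt2$ for $n<M$, and $a_n=v_M$ for $n\ge M$. Let $S=yy^{\mathsf H}$ with $y=2M^2v_1$.

Suppose that $\operatorname{supp}\gamma\subseteq\{1,\dots,k\}$ with $k\le M-2$, and put $z=\Sigma^{-1}y$. Then $z\in\operatorname{span}(v_1,\dots,v_{k+1})$, so $e_n=0$ for $n\ge k+2$. One iteration of a zero-respecting method can therefore raise $k$ by at most one.

Moreover, $\Sigma\mathbf 1=\mathbf 1$, so $\sum_iz_i=2M^2$, while $z_M=0$. If $e_n=|z_n-z_{n+1}|^2/2\le3$ for all $n<M$, then
$$\sum_i|z_i|\le\sqrt6\,M(M-1)/2<2M^2,$$
a contradiction. Thus some $e_n>3$, whereas (a) requires $e_n\le9/4$.

For CWO, let $k$ be the largest index activated so far, capped at $M-1$. A cycle raises $k$ by $j$ or more only if $k+1,\dots,k+j$ are visited in this order, which has probability $1/j!$. The expected increase per cycle is less than $2$, and Markov's inequality gives the claim. ∎

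### I. Proof of Corollary 1

Work on the success event of Appendix G. With $\Sigma=\Sigma(\hat\gamma)$, put
$$U=\Sigma^{-1/2}\Sigma_\star\Sigma^{-1/2},\qquad W=\Sigma^{-1/2}S\Sigma^{-1/2},\qquad T=U^{-1/2}WU^{-1/2}.$$
The Hermitian matrix $T$ has the eigenvalues of $\Sigma_\star^{-1}S$, so $\|T-I\|_2\le\sqrt\epsilon\le\frac12$. Choose a basis in which $U=\operatorname{diag}(\lambda_i)$. Then $W_{ii}=\lambda_i(1+\rho_i)$, where $\rho_i=T_{ii}-1$. Put $x_i=|\lambda_i-1|$.

We have $\|\gamma^\star\|_1\le\operatorname{tr}\Sigma_\star\le2s$ and $\sum_n\gamma_n^\star d_n\le\operatorname{tr}U$. Conditions (a) and (c) therefore give
$$\operatorname{tr}[(I-W)(I-U)]=\nabla\ell(\hat\gamma)^\top(\hat\gamma-\gamma^\star)\le\epsilon M+\epsilon\sum_i\lambda_i+4\epsilon .$$
Since $\lambda_i\le1+x_i$, the left side is at least $\sum_i(x_i^2/2-\sqrt\epsilon\,x_i)$. It follows that $\sum_ix_i^2=O(\epsilon M)$.

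Every $\gamma$ satisfies $\ell(\gamma)\ge\log\det S+M$. The objective gap is thus at most
$$\operatorname{tr}W-\log\det W-M=\sum_i(\lambda_i-1-\log\lambda_i)+\sum_i\rho_i(\lambda_i-1)+(\operatorname{tr}T-M-\log\det T).$$
The last two terms are $O(\epsilon M)$. By Lemma 2, $\lambda_i\ge e^{-L}$, so $\lambda_i-1-\log\lambda_i\le4Lx_i^2$. The first term is therefore $O(\epsilon LM)$. ∎
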